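# ON THE DIMENSION DEPENDENCE OF LIPSCHITZ STABILITY FOR LAVRENTIEV REGULARIZED PARABOLIC OPTIMAL CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a fixed parameter $\lambda$, Lavrentiev regularized parabolic problems with distributed control are Lipschitz stable in the maximum norm in every space dimension $N$, provided that a coercivity condition holds and the almost active sets are separated. The growth of the Lipschitz constant as $\lambda\downarrow0$ is investigated. For uniformly bounded coefficients and uniform coercivity, it is at most of order $\lambda^{-\max\{2,(N+6)/4\}}$, with a logarithmic factor if $N=2$. In each dimension, one fixed linear-quadratic problem for the heat equation attains this order for all small $\lambda$, up to a power of $|\log\lambda|$. Its almost active sets are separated at the level $\lambda/2$. The sharp exponents for the $L^q$-norms of the control, $q>2$, are obtained as well. For a problem without active control constraints, where the separation is uniform in $\lambda$, the lower bound $c\lambda^{-\max\{5/3,N/20\}}$ is proven.

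**Key words.** optimal control, parabolic equation, pointwise state constraints, Lavrentiev regularization, Lipschitz stability, strong regularity, lower bounds

## 1. Introduction.

The Lavrentiev type regularization of Meyer, Rösch and Tröltzsch [10] replaces a pointwise bound on the state $y$ by a bound on $\lambda u+y$, where $u$ is the control. Neitzel and Tröltzsch [11] analyzed this method for semilinear parabolic equations with control and state constraints. Under a second-order condition and a separation condition on the almost active sets, they proved the estimate

$$\|u^\delta-u^{\delta'}\|_\infty\le L^u_\infty\|\delta-\delta'\|_\infty \tag{1.1}$$

for small perturbations $\delta,\delta'$ of the linearized problem. It yields strong regularity and local uniqueness. Thanks to a bootstrapping argument, (1.1) holds in every space dimension $N$. The parameter $\lambda$ is fixed in that analysis, whereas the method is used with $\lambda\downarrow0$. We ask how small $L^u_\infty$ can be in terms of $\lambda$, and whether the dimension enters its order.

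Estimate (1.1) extends the elliptic result of Alt, Griesse, Metla and Rösch [1], which builds on work of Malanowski [8]. More recently, Khanh [6] proved $L^2$-stability of the controls for a fixed nonlinear mixed constraint in the parabolic case with $N=2,3$. For elliptic equations, we also mention Griesse [5], who treats pure state constraints, and Cherednichenko and Rösch [2], who estimate the regularization error and the influence of noisy data in $L^2$. To our knowledge, the order of $L^u_\infty$ has not been determined for parabolic problems, and no lower bound with an exponent growing in $N$ is available.

Our answer is that the worst-case exponent of $1/\lambda$ is

$$\max\Big\{2,\frac{N+6}{4}\Big\}.$$

First, we prove the upper bound, assuming that the coefficient bounds and the coercivity constants do not depend on $\lambda$ (Theorem 3.1). Next, we construct in each dimension a linear-quadratic problem for the heat equation, with data independent of $\lambda$, that attains this exponent (Theorem 4.5). The two bounds differ by a power of $|\log\lambda|$. The example satisfies the hypotheses of the stability theorem of [11] for each $\lambda$, with separation level $\lambda/2$. For $N\ge2$, a perturbation of the state bound of size one produces in it a response of $L^2$-norm about $1/\lambda$, and a fixed share of this norm is carried by a set of measure about $\lambda^{(N+2)/2}$.

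This example needs finely interlaced active sets. In the last part we therefore consider a problem without active control constraints, which satisfies all assumptions of [11] uniformly in $\lambda$. Even here, the exponent is at least $\max\{5/3,N/20\}$ (Theorem 5.1). We do not determine the exact exponent for this problem. The proof for large $N$ rests on the failure of the maximum principle for fourth order operators. Related elliptic counterexamples are due to Maz'ya and Nazarov [9] and Li [7], and signed densities on thin spherical shells were used for a similar purpose by Eiderman and Nazarov [4].

## 2. Linearized control problems with mixed control-state constraints.

Let $\Omega\subset\mathbb R^N$ be a bounded domain with $C^{1,1}$ boundary, $Q=\Omega\times(0,T)$, and $0<\lambda\le1/2$. Let $Ay=-\sum\partial_j(a_{ij}(x)\partial_iy)$ be uniformly elliptic with bounded coefficients, and let $d_0$ and $\alpha$ be bounded nonnegative functions. We denote by $y=Su$ the weak solution of

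$$\mathcal Ay:=y_t+Ay+d_0y=u,\qquad y(\cdot,0)=0,\qquad \partial_Ay+\alpha y=0,$$

and set $B=\lambda I+S$. Equations for $\mathcal A$ and $\mathcal A^*$ always carry homogeneous boundary conditions and homogeneous initial or terminal conditions, respectively. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2$, $\|\cdot\|_q$ for the norm of $L^q$, and $f_\pm=\max(\pm f,0)$.

For $\delta=(\delta_1,\delta_2,\delta_3)\in L^\infty(Q)^3$ we consider

$$P(\delta)\qquad \text{Minimize }\ \tfrac12\mathfrak a(u,u)+(\varphi_4,Su)+(\varphi_5-\delta_1,u)$$

subject to

$$u\ge u_a\text{ on }M_1,\quad u\le u_b\text{ on }M_2,\quad Bu\ge y_a+\delta_2\text{ on }M_3,\quad Bu\le y_b-\delta_3\text{ on }M_4.$$

Here, $\mathfrak a$ is the symmetric bilinear form with $\mathfrak a(u,u)=\int_Q\big(\varphi_1(Su)^2+2\varphi_2uSu+\varphi_3u^2\big)$.

ASSUMPTION 2.1. *The functions $\varphi_i,u_a,u_b,y_a,y_b$ are bounded, and the measurable sets $M_1,\dots,M_4$ are pairwise disjoint. There are $\beta,\kappa>0$ with $\varphi_3\ge\beta$ and $\mathfrak a(u,u)\ge\kappa\|u\|^2$ for all $u\in L^2(Q)$.*

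This is the auxiliary problem of [11, Section 5.2]. It arises by linearizing the regularized problem at a local solution and keeping each constraint only on its $\sigma$-active set, i.e. where its slack is at most $\sigma>0$. The separation condition says that these sets are disjoint. For small $\delta$, the omitted constraints do not change the solution [11, Lemma 5.16]. We recall Theorems 5.7 and 5.9 of [11].

THEOREM 2.2. *Under Assumption 2.1, $P(\delta)$ has a unique solution $u^\delta$, with state $y^\delta$. The control $u^\delta$ and the difference $\mu^\delta$ of the multipliers of the upper and lower mixed constraints are bounded. Let*

$$p^\delta=S^*(\varphi_1y^\delta+\varphi_2u^\delta+\varphi_4+\mu^\delta),\qquad v^\delta=(\delta_1-\varphi_5-\varphi_2y^\delta-p^\delta)/\varphi_3 .$$

*Then the optimality system has the following pointwise form. On $M_1,\dots,M_4$, respectively, $u^\delta$ equals*

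$$\max(v^\delta,u_a),\quad\min(v^\delta,u_b),\quad\max\Big(v^\delta,\frac{y_a+\delta_2-y^\delta}{\lambda}\Big),\quad\min\Big(v^\delta,\frac{y_b-\delta_3-y^\delta}{\lambda}\Big),$$

*and $u^\delta=v^\delta$ elsewhere. Moreover, $\lambda\mu^\delta=\chi_{M_3\cup M_4}\varphi_3(v^\delta-u^\delta)$.*

LEMMA 2.3. *The following statements and their analogues for the adjoint operators hold.*

(a) *If $0\le\theta\le1$ and $\mathcal Ay+\theta y/\lambda=f+\theta k/\lambda$, then $|y|\le S|f|+\|k\|_\infty$.*

(b) *For measurable $M\subset Q$ and $e\in L^2(Q)$, there is exactly one $h\in L^2(Q)$ with $h=0$ outside $M$ and $Bh=e$ on $M$. It satisfies $\|h\|\le\|e\|/\lambda$ and $\|h\|_\infty\le2\|e\|_\infty/\lambda$.*

(c) *For $0<s<T$, with $C=C(\Omega,T,A)$,*

$$\|Su\|_\infty\le s\|u\|_\infty+C\Big(\int_s^Tt^{-N/2}dt\Big)^{1/2}\|u\|.$$

*Proof.* Part (a) is the comparison principle. In (b), necessarily $h=\chi_M(e-y)/\lambda$, where $\mathcal Ay+\chi_My/\lambda=\chi_Me/\lambda$. The two bounds follow from $(Sh,h)\ge0$ and from (a).

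The evolution operator over a time span $t\le T$ is dominated by the Neumann semigroup of $A$. Hence it is a contraction in $L^\infty(\Omega)$, and its norm from $L^2(\Omega)$ to $L^\infty(\Omega)$ is at most $Ct^{-N/4}$, see [3]. Splitting Duhamel's integral at the time lag $s$ gives (c). □

## 3. An upper bound for the Lipschitz constant.

We define

$$\gamma=\max\Big\{1,\frac{N+2}4\Big\},\qquad \Lambda(\lambda)=\begin{cases}\lambda^{-\gamma},&N\ne2,\\ \lambda^{-1}|\log\lambda|^{1/2},&N=2.\end{cases}$$

THEOREM 3.1. *Let Assumption 2.1 hold and let $2\le q\le\infty$. Then*

$$\|u^\delta-u^{\delta'}\|_q\le C\Lambda(\lambda)^{1-2/q}\Big(\|\delta_1-\delta_1'\|_\infty+\frac1\lambda\max_{i=2,3}\|\delta_i-\delta_i'\|_\infty\Big).$$

*The constant $C$ depends only on $\Omega,T,A,\beta,\kappa$ and on bounds for $\varphi_1,\varphi_2,\varphi_3$.*

*Proof.* Denote the last bracket by $D$, and the differences of the quantities in Theorem 2.2 by $u,y,p,v,\mu$. Put $M=M_3\cup M_4$ and

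$$e_1=\delta_1-\delta_1',\qquad e=\chi_{M_3}(\delta_2-\delta_2')-\chi_{M_4}(\delta_3-\delta_3').$$

With $h$ from Lemma 2.3(b), $u^\delta-h$ is feasible for $P(\delta')$ and $u^{\delta'}+h$ is feasible for $P(\delta)$. The sum of the two variational inequalities reads $\mathfrak a(u,u-h)\le(e_1,u-h)$. By coercivity, $\|u\|\le CD$.

Outside $M$ we have $|u|\le|v|$. The difference of two maxima, or of two minima, is a convex combination of the differences of the arguments. Thus there is a measurable $\theta$ with $0\le\theta\le\chi_M$ such that

$$u=(1-\theta)v+\theta\frac{e-y}\lambda\ \text{ on }M,\qquad \lambda\mu=\theta(k-p),\qquad k:=e_1-\varphi_2y-\varphi_3\frac{e-y}\lambda .$$

Consequently, $\mathcal A^*p+\theta p/\lambda=\varphi_1y+\varphi_2u+\theta k/\lambda$. Estimating $p$ by Lemma 2.3(a), we find

$$\|u\|_\infty\le C\big(D+\lambda^{-1}\|Su\|_\infty+\|S^*|u|\|_\infty\big).$$

We apply Lemma 2.3(c) with $s=\varepsilon\lambda$. For a small fixed $\varepsilon$, the finite term $C\varepsilon\|u\|_\infty$ is absorbed, and $\|u\|_\infty\le C\Lambda(\lambda)D$ remains. Hölder's inequality gives the assertion for $2<q<\infty$. □

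REMARK 3.2. In the semilinear problem of [11], with integrand $L$, the coefficient $\varphi_1$ contains the adjoint state $p_\lambda$. Under the separation condition, the multiplier equals $-\chi_{M_3\cup M_4}(L_u+p_\lambda)/\lambda$. Lemma 2.3(a) then gives $\|p_\lambda\|_\infty\le T\|L_y\|_\infty+\|L_u\|_\infty$. Hence the coefficients are bounded independently of $\lambda$, and only the uniformity of $\kappa$ is an additional assumption.

## 4. Sharpness of the exponent.

In this section we show that no power of $\lambda$ in Theorem 3.1 can be lowered for $q>2$. We first reduce the question to a linear system. Then we construct an approximate solution of this system, and finally we find active sets for which it is close to an exact one.

### 4.1. A family of model problems.

From now on, $\Omega$ is the unit ball, $T=1$, $\alpha=0$, and $\mathcal A$ is the heat operator $\mathcal H=\partial_t-\Delta$. Let $Q_+=\Omega\times(\frac14,1)$. For a measurable set $E\subset Q_+$ we consider

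$$(P^E)\qquad\text{Minimize }\tfrac12\|u+\chi_E\|^2\quad\text{subject to}\quad-1\le u\le1,\quad -3\le Su\le(\tfrac14-t)_+-S\chi_E .$$

The state bounds are continuous and inactive at $t=0$. Since $S(1-\chi_E)\ge\min(t,\frac14)$, the control $u_0=-\frac78$ is a Slater point with margin $\frac18$.

The control $\bar u=-\chi_E$ solves $(P^E)$ and all its Lavrentiev regularizations, with zero multipliers and $\kappa=1$. On $E$, the regularized upper state constraint has slack $\lambda$. Hence the $\sigma$-active sets are disjoint for $\sigma=\lambda/2$. If $E=\emptyset$, they are disjoint for $\sigma=\frac18$. In terms of the deviation from $\bar u$, problem $P(\delta)$ reads

$$\text{Minimize }\tfrac12\|u\|^2-(\delta_1,u)\quad\text{subject to}\quad u\ge0\text{ on }E,\quad Bu\le(\tfrac14-t)_+-\delta_3\text{ on }M_4, \tag{4.1}$$

where $M_4=\{t\ge\frac14-\sigma\}\setminus E$.

DEFINITION 4.1. *The local Lipschitz modulus associated with $(P^E)$ is*

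$$\operatorname{Lip}_q(\lambda)=\limsup_{\delta,\delta'\to0,\ \delta\ne\delta'}\frac{\|u^\delta-u^{\delta'}\|_q}{\|\delta-\delta'\|_\infty}.$$

*We write $\operatorname{Lip}^1_q(\lambda)$ if $\delta$ and $\delta'$ may differ only in the first component.*

Every constant for which (1.1) holds near $\delta=0$ is at least $\operatorname{Lip}_\infty(\lambda)$.

LEMMA 4.2. *Let $u,\mu,\nu,e\in L^\infty(Q)$ satisfy*

$$\mu=0\text{ outside }Q_+\setminus E,\qquad\nu=0\text{ outside }E,\qquad\nu u=0,\qquad\mu\,(Bu-e)\ge0,$$

*and put $e_1=u+B^*\mu-\nu$. Then*

$$\|u\|_q\le\operatorname{Lip}_q(\lambda)\max(\|e_1\|_\infty,\|e\|_\infty).$$

*If $e=0$, the same holds with $\operatorname{Lip}^1_q(\lambda)$.*

*Proof.* Define

$$\delta_1=u_++B^*\mu_+-\nu_+,\qquad\delta_2=0,\qquad\delta_3=-Bu_+-(Bu-e)_-,$$

and define $\delta'$ by interchanging positive and negative parts. Then $\delta-\delta'=(e_1,0,-e)$. For every $s>0$, the control $su_+$ with the multipliers $s\nu_+$ and $s\mu_+$ satisfies the optimality system of (4.1) for the perturbation $s\delta$. The same is true of $su_-,s\nu_-,s\mu_-$ and $s\delta'$. By convexity, $u^{s\delta}-u^{s\delta'}=su$. Now let $s\downarrow0$. □

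Given disjoint measurable sets $F,M$ and a bounded function $e$, let $U(\lambda,F,M,e)$ be the control of least $L^2$-norm with

$$u=0\text{ outside }F\cup M,\qquad Bu=e\text{ on }M .$$

By Lemma 2.3(b), this control exists, and it has a multiplier $\mu$ vanishing outside $M$ such that

$$u+B^*\mu=0\text{ on }F\cup M,\qquad\lambda\|\mu\|\le\|u\|\le\|e\|/\lambda. \tag{4.2}$$

Put $z=Su/\lambda$, $p=S^*\mu$, $g=e/\lambda$, and pass to the variables $(x/\sqrt\lambda,t/\lambda)$. Then (4.2) and the constraints become

$$\mathcal Hz=-\phi p-\theta(z-g),\qquad\mathcal H^*p=\theta(z-g-p), \tag{4.3}$$

with $\phi=\chi_F$ and $\theta=\chi_M$. The left-hand sides are $u$ and $\lambda\mu$. Repeated use of parabolic smoothing shows that both are bounded.

### 4.2. An approximate solution of the optimality system.

The construction is guided by the identity

$$p\mathcal Hz-z\mathcal H^*p=\partial_t(zp)+\operatorname{div}(z\nabla p-p\nabla z).$$

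If $z$ has sources only at zeros of $p$, and $p$ only at zeros of $z$, then the flux on the right is conserved. We use such pairs to collect flux from many small inlets and to deliver it to one outlet. Let $Q_R=(-R,R)^N\times(0,R^2)$.

LEMMA 4.3. *There is $a=a(N)$ with the following property. For every $\varepsilon>0$ and all large $R$, there are $z,p\in C_c^\infty(Q_R)$, a bounded function $g$ supported in $Q_R$, and a measurable set $O\subset Q_R$ such that $v=\mathcal Hz$, $m=\mathcal H^*p$ and $w=z-g$ satisfy*

$$\int\big(|pv|+|pm|+v^2+m^2+(wm)_-\big)\le\varepsilon,\qquad\int_O|wm|\ge\frac12,\qquad\int|wm|\le2, \tag{4.4}$$

$$\|g\|_\infty\le R^{-(N+2)/2}(\log R)^a,\qquad\int_O|m|\le R^{-(1-N/2)_+}(\log R)^a. \tag{4.5}$$

*Proof.* We set

$$n=\lceil(\log R)^2\rceil,\qquad\tau=4\log n,\qquad\varrho=\tfrac12(1-4/n).$$

An exponent $b=b(N)\ge3$ will be fixed in step (v). In this proof, $C$ depends only on $N$, not on $b$, and $X\preceq Y$ means $X\le n^CY$. We write $x=(x_1,x')$, where $x'$ is absent if $N=1$.

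*(i) A tree of cells.* The reference cell is $(-n,n)\times(-2,2)^{N-1}\times(0,\tau)$. Its $2^{N+2}$ children are the translates of its image under $(x,t)\mapsto(\varrho x,\varrho^2t)$ with centers

$$x_1=\pm(n/2+1),\qquad x'\in\{\pm1\}^{N-1},\qquad t\in\{\tau/8,\,3\tau/8,\,5\tau/8,\,7\tau/8\}.$$

They are disjoint and lie in the part $\{|x_1|>3,\ t>4/n\}$ of the cell.

The root is the reference cell dilated parabolically by $R/n$. It lies in $Q_R$. A descendant $i$ of generation $k$ has the scale $r_i=\varrho^kR/n$. The *coordinates of $i$* are those in which it becomes the reference cell. Let $K$ be the last generation with scale at least $n^{2b}$. Then $K\le C\sqrt n$, and therefore

$$2^{-K}\le C\varrho^K\le Cn^{2b+1}/R. \tag{4.6}$$

We keep the root, one of its children, and all descendants of this child up to generation $K$. A cell of generation $k\ge1$ in this branch receives the flux $J_i=2^{-(N+2)(k-1)}$. The cells of generation $K$ in this branch are the *inlets*.

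If $N=1$, the *outlet* $o$ is the root. If $N\ge2$, we also keep a single chain of cells from a second child of the root down to generation $K$. Its cells receive $J_i=-1$, and its last cell is the outlet.

For the root we put $J_i=0$ and $\omega_i=1$. Otherwise we put $\omega_i=|J_i|$. The net inflow

$$D_i=\sum_{j\text{ child of }i}J_j-J_i$$

is $1$ at the outlet and $0$ at all other cells except the inlets. Moreover,

$$\sum_i\omega_i\le2K+1\le C\sqrt n. \tag{4.7}$$

We define the amplitudes

$$P_i=n^b\omega_i^{1/2}r_i^{-1-N/2},\qquad Z_i=n^{-b}\omega_i^{1/2}r_i^{1-N/2},\qquad\text{so that } P_iZ_ir_i^N=\omega_i .$$

Each of $r_i,\omega_i,P_i,Z_i$ changes at most by a factor $C$ from parent to child.

*(ii) Chambers and channels.* In its own coordinates, the *chamber* of a cell is $\overline W\times[\frac1{2n},\tau-1]$, where $W=(-\frac\pi2,\frac\pi2)^N$. The *channel* of a cell $j$ with parent $i$ is the closed box that runs in the $x_1$-direction from the chamber of $j$ to that of $i$. Its cross-section in the coordinates $(x',t)$ of $j$ is

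$$\Pi=[-\tfrac1n,\tfrac1n]^{N-1}\times[\tfrac1n,\tfrac3n].$$

We call the two ends of a channel *windows*. In the coordinates of any chamber, the windows on its boundary are disjoint, have diameter at most $C/n$, and lie in

$$\{|x'|_\infty\le1+1/n,\quad 1/n\le t\le3\tau/4+1\}. \tag{4.8}$$

Let $Y_i$ be the union of the chamber and the channel of $i$ (the root has no channel), and let $Y_i^+$ be its $n^{-2}$-neighborhood in the coordinates of $i$. Then $Y_i^+$ misses the children of $i$, because it lies in $\{|x_1|<2\}\cup\{t<4/n\}$. For a child $j$, the set $Y_j^+$ lies in the cell $j$ prolonged in the $x_1$-direction up to $|x_1|=1$. These prolongations are disjoint and contained in the cell $i$. By induction, two different sets $Y_i^+,Y_j^+$ meet only if one cell is the parent of the other.

*(iii) Two Lipschitz functions.* In the chamber of $i$ and in the coordinates of $i$, we put

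$$p^0=\eta(t)\,p_i,\qquad p_i=P_ie^{Nt}\prod_{k=1}^N\cos x_k .$$

Note that $\mathcal H^*p_i=0$. The smooth function $\eta$ is supported in $[\frac1{2n},\tau-2]$, equals $1$ on $[\frac1n,\tau-3]$, is monotone on the two remaining intervals, and satisfies $|\eta'|\le Cn$.

Now consider the channel from $j$ to its parent $i$, in the coordinates of $j$. Let $s\in[0,l]$ be the distance from the chamber of $j$. We have $n/2\le l\le2n$. Let $h_0<0$ be the value of $\partial_sp_j$ at the center of the first window, and let $h_*>0$ be that of $\partial_sp_i$ at the center of the second. By (4.8), these derivatives vary over the windows by a factor $1+O(1/n)$. Since $e^{N\tau}=n^{4N}$, we also have $P_j/C\le|h_0|,h_*\preceq P_j$.

Divide $[0,l]$ into $k_*=2n^5+1$ equal intervals with nodes $s_k$. Set $h_k=(-1)^kh_0$ for $k<k_*$ and $h_{k_*}=h_*$, so that the signs alternate. We define two continuous profiles:

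- $\psi$ satisfies $\psi(s_k)=0$ and $\psi'(s_k)=h_k$, and it is affine except for one corner in each interval;
- $\zeta$ is affine on each interval and satisfies $\zeta(s_k)=1/h_k$.

Both the corner of $\psi$ and the zero of $\zeta$ divide $[s_k,s_{k+1}]$ in the ratio $|h_{k+1}|:|h_k|$. Thus *each profile vanishes at the corners of the other*. Between $s_k$ and an adjacent corner of $\psi$, we have $|\psi|=|h_k||s-s_k|$ and $|\zeta|\le1/|h_k|$. Hence

$$|\psi\zeta|\le l/k_*\le n^{-4}. \tag{4.9}$$

By rescaling fixed functions, choose nonnegative $\xi,\chi\in C_c^\infty(\operatorname{int}\Pi)$ with $\int\chi=1$, $\xi\le1$, and $\xi=1$ near $\operatorname{supp}\chi$. In the channel we put

$$p^0=\xi(x',t)\psi(s),\qquad z_j=J_jr_j^{-N}\chi(x',t)\zeta(s).$$

We extend $z_j$ into both adjacent chambers by solving $\mathcal Hz_j=0$ with zero initial values. The Dirichlet data are the trace of $z_j$ on the window and zero on the rest of the lateral boundary. These extensions are then cut off smoothly between the times $\tau-2$ and $\tau-1$ of the respective chamber. All functions are zero elsewhere, and we set $z^0=\sum_jz_j$.

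Odd reflection in $x'$ turns each Dirichlet problem into one on a slab with smooth data, whose derivatives of any fixed order are $\preceq Z_j$. The maximum principle and Schauder estimates apply. Thus $p^0$ and the $z_j$ are continuous and piecewise smooth, and $\mathcal H^*p^0$ and $\mathcal Hz_j$ are measures. At most $C$ of the $z_j$ are nonzero on $Y_i^+$, and there

$$\begin{aligned}|z_j|+|\nabla_iz_j|&\preceq Z_i,&\qquad|\mathcal Hz_j|(Y_i^+)&\preceq Z_ir_i^N,\\ |p^0|+|\nabla_ip^0|&\preceq P_i,&\qquad|\mathcal H^*p^0|(Y_i^+)&\preceq P_ir_i^N.\end{aligned} \tag{4.10}$$

Here $\nabla_i$ is the space-time gradient in the coordinates of $i$. The measures are always taken in the coordinates of $Q_R$, which accounts for the factor $r_i^N$.

*(iv) Cancellation.* The measure $\mathcal Hz_j$ has parts on the lateral boundaries of the two chambers, in their layers $t\ge\tau-2$, and on the planes $s=s_k$. The function $p^0$ vanishes on all these sets. The only other part comes from the derivatives of $\chi$. Since $\int|(\partial_t-\Delta_{x'})\chi|\le Cn^2$, estimate (4.9) yields

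$$\int|p^0|\,d|\mathcal Hz_j|\le C\omega_j\,l\,n^{-4}n^2\le C\omega_j/n. \tag{4.11}$$

Write $\mathcal H^*p^0=\sum_i(m_i+\rho_i)$. Here $m_i\ge0$ is the term produced by $-\eta'$ in the layer $\tau-3\le t\le\tau-2$ of chamber $i$, and $\rho_i$ is the remaining part on $Y_i$. Both windows of a channel are counted with that channel.

The function $z^0$ vanishes in the layer $t\le1/n$ of a chamber and at the corners of $\psi$. On the lateral boundaries and in the channels, it is nonzero only where $\chi\ne0$, and there $\xi$ is locally equal to $1$. So only the jumps of $\partial_sp^0$ at the windows contribute to $\int|z^0|\,d|\rho_i|$. They are $O(|h_0|/n)$ and $O(h_*/n)$, while $\zeta$ equals $1/h_0$ and $1/h_*$ there. Therefore

$$\int|z^0|\,d|\rho_i|\le C\omega_i/n. \tag{4.12}$$

It remains to treat $m_i$. In the coordinates of $i$, Green's formula gives, for $t\le\tau-2$,

$$\frac d{dt}\,r_i^N\int_Wz^0p_i\,dx=r_i^N\int_{\partial W}z^0\,|\partial_\nu p_i| ,$$

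where $\partial_\nu$ is the normal derivative. After integration in time, the window of a child $j$ contributes $J_j(1+O(1/n))$. The window of the channel of $i$ contributes $-J_i(1+O(1/n))$.

On $\operatorname{supp}m_i$, split $z^0=z^\parallel+z^\perp$, where $z^\parallel$ is the component along the first Dirichlet eigenfunction $\prod\cos x_k$ of $W$. Then $z^\parallel$ has constant sign and

$$\int z^\parallel m_i=D_i+O(\omega_i/n).$$

The first two Dirichlet eigenvalues of $W$ are $N$ and $N+3$. Hence, for time lags $t-t'\ge1$, the caloric Poisson kernel of $W$ differs from the first term of its eigenfunction expansion by at most $Ce^{-(N+3)(t-t')}$. On the windows, $|\partial_\nu p_i|\ge P_ie^{Nt'}/C$. By (4.8), the lag between the windows and $\operatorname{supp}m_i$ is at least $\tau/4-4$. It follows that

$$r_i^N|z^\perp|\,p_i\le C\omega_ie^{-3\tau/4}\le C\omega_i/n\qquad\text{on }\operatorname{supp}m_i .$$

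If $i$ is not an inlet, then $D_i\in\{0,1\}$, and we conclude that

$$\int|z^0|\,m_i=D_i+O(\omega_i/n),\qquad\int(z^0)_-\,m_i\le C\omega_i/n. \tag{4.13}$$

*(v) Smoothing.* We use a nonnegative mollifier. Let $p,\tilde m_i,\tilde\rho_i$ be the mollifications of $p^0,m_i,\rho_i$ with radius $1$ in the coordinates of $Q_R$. Let $z=\sum\tilde z_j$, where $\tilde z_j$ is the mollification of $z_j$ with radius $n^{-b}$ in the coordinates of $j$.

Near $Y_i$, all radii are at most $Cn^{-b}$ in the coordinates of $i$. Thus the supports stay in the sets $Y_i^+$. By (4.10), values of $z$ and $z^0$ at points within this distance of each other differ by $\preceq n^{-b}Z_i$. For $p$ and $p^0$, the bound is $\preceq n^{-b}P_i$. Multiplying by the masses in (4.10), we see that (4.11)–(4.13) hold for the mollified functions and measures with additional errors $\preceq n^{-b}\omega_i$.

In the coordinates of $Q_R$, we have $|\mathcal H\tilde z_j|\preceq n^bZ_jr_j^{-2}$, and $|p|+|m|\preceq P_i$ near $Y_i$. Using (4.10) again and $r_i\ge n^{2b}$, we get

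$$\int|\mathcal H\tilde z_j|^2\preceq n^bZ_j^2r_j^{N-2}=n^{-b}\omega_j,\qquad\int(|p|+|m|)\,|\tilde m_i+\tilde\rho_i|\preceq P_i^2r_i^N\le n^{-2b}\omega_i .$$

We now fix $b$ so large that all these errors are at most $\omega_i/n$.

Let $g=z$ on the supports of the $\tilde m_i$ of the inlets, and $g=0$ elsewhere. Let $O=\operatorname{supp}\tilde m_o$. Then $|w|\le|z|$, $w=z$ on $O$, and $w\tilde m_i=0$ for every inlet. Summation by (4.7) shows that each of

$$\int\big(|pv|+|pm|+v^2+m^2\big),\qquad\int|wm-z\tilde m_o|,\qquad\int z_-\tilde m_o,\qquad\Big|\int|z|\tilde m_o-1\Big|$$

is at most $Cn^{-1/2}$. This proves (4.4).

For an inlet, $Z_i\le\omega_i^{1/2}r_i$ and $r_i\le3n^{2b}$, so (4.6) gives the bound on $g$. Finally,

$$\int_O|m|\preceq P_or_o^N=n^br_o^{N/2-1},$$

where $r_o=R/n$ for $N=1$ and $r_o\le3n^{2b}$ for $N\ge2$. This proves (4.5). □

### 4.3. Construction of the active sets.

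As is customary in optimal design, we first admit densities $\phi,\theta$ in (4.3) and then approximate them by characteristic functions.

LEMMA 4.4. *Let $R$ be large and let $\widehat Q$ be a translated parabolic dilate of $Q$ that contains $Q_R$. There are a function $g$ with the bound in (4.5), disjoint measurable sets $F\supset\widehat Q\setminus Q_R$ and $M\subset Q_R$, and a set $M'\subset M$ such that the control $u=U(1,F,M,g)$ on $\widehat Q$ satisfies*

$$\|u\|\le3,\qquad\|u\|_{L^2(M')}\ge\tfrac13,\qquad|M'|\le5R^{-(2-N)_+}(\log R)^{2a}.$$

*Proof.* We apply Lemma 4.3 with a small absolute constant $\varepsilon$. In $Q_R$, with the convention $0/0=0$, define

$$\theta=\frac{|m|}{|w|+|p|+2|m|},\qquad v'=v+\theta w,\qquad\phi=\frac{|v'|}{|p|+2|v'|}.$$

Outside $Q_R$ put $\theta=0$ and $\phi=1$. Then $\phi+\theta\le1$ and $|v'|\le|v|+|m|$.

The residuals of $(z,p)$ in (4.3) are $f_1=v'+\phi p$ and $f_2=m-\theta(w-p)$. They satisfy

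$$|f_1|\le2|v'|,\qquad|f_2|\le2\theta\big(|w|\chi_{\{wm<0\}}+|p|+|m|\big)\le2|m|.$$

Hence $f_1^2/\phi\le4|pv'|+8v'^2$ and $f_2^2/\theta\le4((wm)_-+|pm|+m^2)$. By (4.4),

$$\int\big(f_1^2/\phi+f_2^2/\theta\big)\le C\varepsilon. \tag{4.14}$$

Choose disjoint sets $F^j\supset\widehat Q\setminus Q_R$ and $M^j\subset Q_R$ whose characteristic functions converge weakly-$*$ to $\phi$ and $\theta$. For instance, let them occupy the corresponding proportions of each box of a fine partition of $Q_R$. Let $u^j=U(1,F^j,M^j,g)$.

By (4.2) and the compactness of $S$ in $L^2$, a subsequence of the states and adjoint states converges strongly in $L^2$. The limit $(\hat z,\hat p)$ solves (4.3). The differences $Z=z-\hat z$ and $P=p-\hat p$ satisfy

$$\mathcal HZ+\theta Z+\phi P=f_1,\qquad\mathcal H^*P+\theta P-\theta Z=f_2 .$$

Testing with $P$ and $Z$ and subtracting gives $\int(\phi P^2+\theta Z^2)=\int(f_1P-f_2Z)$. By (4.14) and the Cauchy–Schwarz inequality,

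$$\int(\phi P^2+\theta Z^2)\le C\varepsilon. \tag{4.15}$$

Since $\phi p^2\le|pv'|$ and $\theta w^2\le|wm|$, it follows that

$$\lim\|u^j\|^2=\int\big(\phi\hat p^2+\theta(\hat z-g)^2\big)\le4+C\varepsilon<9 .$$

Let $I=\int_O|m|$ and $O'=O\cap\{|w|\ge1/(4I)\}$. Then $\int_{O'}|wm|\ge\frac14$ and $\int_{O'}\theta\le4I^2$. Moreover, $\theta w^2\ge|wm|-|pm|-2m^2$. With (4.15) we obtain

$$\lim\|u^j\|_{L^2(O'\cap M^j)}=\Big(\int_{O'}\theta(\hat z-g)^2\Big)^{1/2}\ge\big(\tfrac14-2\varepsilon\big)^{1/2}-C\sqrt\varepsilon>\tfrac13 .$$

We take $F=F^j$, $M=M^j$ and $M'=O'\cap M^j$ for a large $j$ in the subsequence. □

We can now prove the main result.

THEOREM 4.5. *For every $N\ge1$ there are a measurable set $E\subset Q_+$ and a number $a>0$ such that the following holds for $(P^E)$. For each $2<q\le\infty$ and all sufficiently small $\lambda$,*

$$\lambda^{-1-\gamma(1-2/q)}|\log\lambda|^{-a}\le\operatorname{Lip}_q(\lambda)\le C\lambda^{-1}\Lambda(\lambda)^{1-2/q},$$

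$$\lambda^{-\gamma(1-2/q)}|\log\lambda|^{-a}\le\operatorname{Lip}^1_q(\lambda)\le C\Lambda(\lambda)^{1-2/q}.$$

*In particular,*

$$\lim_{\lambda\downarrow0}\frac{\log\operatorname{Lip}_\infty(\lambda)}{\log(1/\lambda)}=\max\Big\{2,\frac{N+6}4\Big\}.$$

*Proof.* The upper bounds follow from Theorem 3.1. Below, $a$ may increase from line to line.

Let $\lambda_k=0.99^k$. For a small $c>0$, we stack disjoint translates $Q^k$ of $Q_{c/k}$, $k\ge1$, in $Q_+$. This is possible because their heights are summable.

For large $k$, we apply Lemma 4.4 to $Q^k$ in the variables $(x/\sqrt{\lambda_k},t/\lambda_k)$, with $R=c/(k\sqrt{\lambda_k})$. We return to the original variables and put $e^k=\lambda_k^{1-(N+2)/4}g$. This yields sets $F^k\supset Q\setminus Q^k$ and $M'^k\subset M^k\subset Q^k$ such that $u^k=U(\lambda_k,F^k,M^k,e^k)$ satisfies

$$\|u^k\|\le3,\quad\|u^k\|_{L^2(M'^k)}\ge\tfrac13,\quad\|e^k\|_\infty\le\lambda_k|\log\lambda_k|^a,\quad|M'^k|\le\lambda_k^{2\gamma}|\log\lambda_k|^a .$$

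We define $E=\bigcup_k(Q^k\setminus M^k)$, where the union runs over these $k$.

Let $\lambda_{k+1}\le\lambda\le\lambda_k$ and $u=U(\lambda,F^k,M^k,e^k)$. Denote the multipliers of $u$ and $u^k$ by $\mu$ and $\mu^k$. With $B=\lambda I+S$, we have

$$\begin{aligned}B(u-u^k)&=(\lambda_k-\lambda)u^k&&\text{on }M^k,\\ u-u^k+B^*(\mu-\mu^k)&=(\lambda_k-\lambda)\mu^k&&\text{on }F^k\cup M^k .\end{aligned}$$

Let $V$ be the kernel of $\chi_{M^k}B$ in $L^2(F^k\cup M^k)$. By (4.2), the first equation bounds the component of $u-u^k$ orthogonal to $V$ by $(\lambda_k-\lambda)\|u^k\|/\lambda$. The second equation gives the same bound for the component in $V$. Thus $\|u-u^k\|\le6/99$ and $\|u\|_{L^2(M'^k)}\ge\frac16$. By Hölder's inequality,

$$\|u\|_q\ge\tfrac16|M'^k|^{1/q-1/2}\ge\lambda^{-\gamma(1-2/q)}|\log\lambda|^{-a}. \tag{4.16}$$

The function $\nu=u+B^*\mu$ vanishes on $F^k\cup M^k$, which contains $Q\setminus E$. Hence Lemma 4.2 applies with $e=e^k$ and $e_1=0$. This proves the lower bound for $\operatorname{Lip}_q$.

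Finally, take $h$ from Lemma 2.3(b) for $M^k$ and $e^k$, so that $\|h\|_\infty\le|\log\lambda|^a$. Lemma 4.2 applies to $u-h,\mu,\nu$ with $e=0$ and $e_1=-h$. Since $q>2$, the norm $\|h\|_q$ is negligible compared with (4.16). The lower bound for $\operatorname{Lip}^1_q$ follows. □

## 5. Uniformly separated active sets.

In Theorem 4.5, the separation level tends to zero with $\lambda$. We now take $E=\emptyset$. The objective is then $\frac12\|u\|^2$, the control constraints are inactive, and all assumptions of [11] hold with constants independent of $\lambda$. In Lemma 4.2 we have $\nu=0$. We will also use the inequality

$$\|B^*\mu\|_\infty\ge\tfrac\lambda2\|\mu\|_\infty, \tag{5.1}$$

which is Lemma 2.3(b) with $M=Q$.

THEOREM 5.1. *For $(P^\emptyset)$ and every $N\ge1$, there is $c>0$ such that, for all sufficiently small $\lambda$,*

$$\operatorname{Lip}_\infty(\lambda)\ge c\,\lambda^{-\max\{5/3,\;N/20\}}.$$

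*Proof.* *(i) The exponent $5/3$.* Let $h=\lambda^{2/3}$. Let $\psi(x_1)$ be the odd function that equals $x_1/h-x_1^2/(2h^2)$ on $[0,h]$ and $\frac12$ for $x_1\ge h$. Fix $\xi\in C_c^\infty(Q_+)$ that is even in $x_1$, independent of $x_1$ near the plane $x_1=0$, and not identically zero on this plane. Put $\mu^0=-\xi\psi''$. For small $h$,

$$p:=S^*\mu^0=\xi\psi-S^*(\psi\mathcal H^*\xi),\qquad S\mu^0=\xi\psi-S(\psi\mathcal H\xi).$$

Both functions are odd in $x_1$ and uniformly bounded. By oddness and the interior gradient estimate, $|Sp|\le Ch$ on $\operatorname{supp}\mu^0$. Therefore

$$w:=-BB^*\mu^0=-Sp-\lambda(p+S\mu^0)-\lambda^2\mu^0$$

satisfies $|w|\le C(h+\lambda+\lambda^2h^{-2})\le C\lambda^{2/3}$ on $\operatorname{supp}\mu^0$.

As $\lambda\downarrow0$, $p$ converges in every $L^r$, $r<\infty$, to a function $p_0$ with a jump across $x_1=0$. Thus $Sp\to Sp_0$ uniformly. The limit is continuous, odd in $x_1$, and not identically zero in $Q_+$. Hence there are $c>0$ and a closed ball in $Q_+\setminus\{x_1=0\}$ on which $w\ge2c$ for all small $\lambda$.

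For a subset $\omega$ of this ball of positive measure, put

$$\mu=\mu^0+c\lambda^{-2}\chi_\omega,\qquad u=-B^*\mu .$$

For fixed $\lambda$, we have $\|Bu-w+c\chi_\omega\|_\infty\to0$ as $|\omega|\to0$. So for small $|\omega|$, $Bu\ge0$ on $\omega$ and $|Bu|\le C\lambda^{2/3}$ on $\operatorname{supp}\mu^0$. Lemma 4.2 applies with $e=\chi_{\operatorname{supp}\mu^0}Bu$ and $e_1=0$. By (5.1), $\|u\|_\infty\ge c/(2\lambda)$. This gives the exponent $5/3$.

*(ii) The potential of a shell.* We may now assume $N\ge21$. Let $G$ be the heat kernel on $\mathbb R^{N+1}$, extended by zero to $t\le0$, and let $\check G(x,t)=G(x,-t)$. The kernel

$$\Gamma=G*\check G=\frac12\int_{|t|}^\infty G(x,s)\,ds$$

is nonnegative and smooth away from the origin. It satisfies $\Gamma\le C|t|^{1-N/2}$ and $\int\Gamma\,dt=c_N|x|^{4-N}$.

The function $|x|^{4-N}$ is biharmonic away from the origin. By the mean value formula for biharmonic functions, the mean of $|x-\tilde x|^{4-N}$ over $|\tilde x|=1$ is $\Phi(|x|)$, where

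$$\Phi(s)=1-\frac{N-4}Ns^2\quad(s\le1),\qquad\Phi(s)=s^{4-N}\Phi(1/s)\quad(s\ge1).$$

Let $\vartheta=(1-20/N)^{1/2}$. Let $f$ be the multiple of the characteristic function of $\{1\le|x|\le1+\varepsilon,\ |t|\le1/\varepsilon\}$ with $c_N\int f(x,0)\,dx=1$. The properties of $\Gamma$ show that, as $\varepsilon\downarrow0$,

$$0\le\Gamma*f\le(1+o(1))\Phi(|x|)\ \text{ everywhere},\qquad\Gamma*f=\Phi(|x|)+o(1)\ \text{ for }|t|\le\vartheta^2/\varepsilon, \tag{5.2}$$

both uniformly.

*(iii) Nested shells.* With $r_k=r_0\vartheta^k$, define

$$\mu^0(x,t)=\sum_{k=0}^K(-3)^kr_k^{-4}f\big(x/r_k,(t-\tfrac12)/r_k^2\big).$$

For small $\varepsilon$, the supports $\Sigma_k$ of the terms are disjoint. On $\Sigma_k$, we apply the second part of (5.2) to the terms with index below $k$, and the first part to all others. The term with index $k+1$ has a favorable sign and is dropped. This gives

$$(-3)^{-k}\,\Gamma*\mu^0\le\sum_{i=0}^k(-3)^{-i}\Phi(\vartheta^i)+\sum_{i\ge2}(3\vartheta^{N-4})^i\Phi(\vartheta^i)+o(1),$$

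uniformly in $k$, $K$ and $r_0$. As $k\to\infty$, the first sum tends to

$$\frac34-\frac{N-4}N\cdot\frac3{3+\vartheta^2}=-\frac3{4(N-5)}.$$

The second sum is less than $1/(100N)$, because $\vartheta^{N-4}\le e^{-8}$ and $\Phi(\vartheta^i)\le(4+20i)/N$. Hence we can fix $\varepsilon$ and $k_0$ such that

$$(-3)^{-k}\,\Gamma*\mu^0\le-\frac1{2N}\qquad\text{on }\Sigma_k,\quad k_0\le k\le K. \tag{5.3}$$

Next we fix $r_0$ so small that the convex hull of $\Sigma_0$ lies in $Q_+$. Let

$$w=-\Gamma*\mu^0-\lambda(G+\check G)*\mu^0-\lambda^2\mu^0 .$$

We have $(G+\check G)*f\le C\min(1,|x|^{2-N})$ and $3\vartheta^{N-4}<1$. Thus, on $\Sigma_k$, the last two terms of $w$ are bounded by $C3^k(\lambda r_k^{-2}+\lambda^2r_k^{-4})$.

We choose $K$ maximal with $r_K^2\ge C_1\lambda$, where $C_1$ is a large constant. Then (5.3) implies $\mu^0w\ge0$ on $\Sigma_k$ for $k\ge k_0$. On the first $k_0$ shells, $|w|\le C$.

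*(iv) Localization.* Fix $\xi\in C_c^\infty(Q_+)$ that equals $1$ on an open neighborhood $X$ of the convex hull of $\Sigma_0$. Put

$$u=-\mathcal H\big(\xi\,(\Gamma+\lambda G)*\mu^0\big),\qquad\mu=\mathcal H^*\big(\xi\,\check G*\mu^0\big).$$

In $X$ we have $\mu=\mu^0$, $u+B^*\mu=0$ and $Bu=w$. Outside $X$, the functions $u,\mu,Su,S^*\mu$ are bounded independently of $\lambda$, since the kernels are smooth away from the origin and

$$\|\mu^0\|_1\le C\sum_k3^kr_k^{N-2}\le C.$$

Let $e=Bu$ outside $X$ and on the first $k_0$ shells, and $e=0$ elsewhere. Then Lemma 4.2 applies with $\|e\|_\infty+\|e_1\|_\infty\le C$. By (5.1),

$$\|u\|_\infty\ge\tfrac\lambda2\|\mu\|_\infty-C\ge c\,3^K/\lambda .$$

Finally, $\vartheta^{2K}\le C\lambda$ and $\log\vartheta^{-2}\le20/(N-20)$. Therefore $3^K\ge e^K\ge c\lambda^{-(N-20)/20}$, and we obtain $\operatorname{Lip}_\infty(\lambda)\ge c\lambda^{-N/20}$. □

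By Theorems 3.1 and 5.1, the exponent for $(P^\emptyset)$ lies between $\max\{5/3,N/20\}$ and $\max\{2,(N+6)/4\}$. Its exact value remains open, but it grows linearly with the dimension. Thus, even under uniform separation, (1.1) cannot hold with $L^u_\infty\le C(N)\lambda^{-s}$ and an exponent $s$ independent of $N$.

## REFERENCES

[1] W. Alt, R. Griesse, N. Metla, and A. Rösch, *Lipschitz stability for elliptic optimal control problems with mixed control-state constraints*, Optimization, 59 (2010), pp. 833–849.

[2] S. Cherednichenko and A. Rösch, *Error estimates for the regularization of optimal control problems with pointwise control and state constraints*, Z. Anal. Anwend., 27 (2008), pp. 195–212.

[3] D. Daners, *Heat kernel estimates for operators with boundary conditions*, Math. Nachr., 217 (2000), pp. 13–41.

[4] V. Eiderman and F. Nazarov, *On the maximum principle for the Riesz transform*, arXiv:1701.04500, 2017.

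[5] R. Griesse, *Lipschitz stability of solutions to some state-constrained elliptic optimal control problems*, Z. Anal. Anwend., 25 (2006), pp. 435–455.

[6] H. Khanh, *Locally Lipschitz stability of solutions to a parametric parabolic optimal control problem with mixed pointwise constraints*, arXiv:2402.03140, 2024.

[7] H. Li, *Counterexamples for polyharmonic Dirichlet problems and $m$-harmonic capacity*, arXiv:2611.39554, 2026.

[8] K. Malanowski, *Stability and sensitivity analysis for optimal control problems with control-state constraints*, Dissertationes Math., 394 (2001).

[9] V. G. Maz'ya and S. A. Nazarov, *The vertex of a cone can be nonregular in the Wiener sense for a fourth-order elliptic equation*, Math. Notes, 39 (1986), pp. 14–16.

[10] C. Meyer, A. Rösch, and F. Tröltzsch, *Optimal control of PDEs with regularized pointwise state constraints*, Comput. Optim. Appl., 33 (2006), pp. 209–228.

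[11] I. Neitzel and F. Tröltzsch, *On convergence of regularization methods for nonlinear parabolic optimal control problems with control and state constraints*, Control Cybernet., 37 (2008), pp. 1013–1043. Statement numbers refer to the preprint version.
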